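\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\smallskip\emph{#1.}\ }

\begin{document}

\title{Convex Hull Formulations of Nearly Optimal Size for Multi-Period Set-Point Tracking with Several Storage Units}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage unit cannot charge and discharge at once, which makes set-point tracking a nonconvex problem. The convex hull of the epigraph of the tracking error is known for one unit in one period. We treat $n$ units and $T$ periods. For one period without limits, we describe the closed hull by $n+1$ second-order cone representable inequalities. For the full model, with power limits, state-of-charge limits, and losses, we construct a linear relaxation that agrees with the hull in the schedule variables and lies at most $\eps$ below it in each tracking error. For a fixed fleet with rational data, it has $O(T\eps^{-n/2}\log^{n+3}(1/\eps))$ inequalities. The exponent $n/2$ cannot be lowered, even with second-order cones and an arbitrary polynomial dependence on $T$. This holds for every single unit and for every fleet in which some unit stores more than one period of full charge plus one of full discharge. In particular, the exact multi-period hull has no second-order cone formulation of polynomial size.
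\end{abstract}

\section{Introduction}\label{sec:intro}
Once the complementarity between charging and discharging is relaxed, a storage model admits schedules that no device can follow. Convex hulls are the strongest convex remedy. Pozo~\cite{pozo} and Elgersma \emph{et al.}~\cite{elgersma} give them for single-period feasible sets. Over several periods, Bakhshi and Ostrowski~\cite{bakhshi} obtain an extended formulation for one unit, and Morales~\cite{moralespoly} derives facets in the original space. These hulls do not involve the objective. For set-point tracking, Morales~\cite{morales} proves that the epigraph of the error of one unit in one period is convexified by a parabolic cylinder, adds power limits through perspectives, and leaves several units and several periods open. Atamt\"urk and G\'omez~\cite{ag} and Shafiee and K{\i}l{\i}n\c{c}-Karzan~\cite{skk} convexify rank-one functions with indicators, and Lee \emph{et al.}~\cite{lee} describe a multi-period quadratic hull with $O(T^2)$ cones; their hulls have no limits on a state. Bienstock and Mu\~noz~\cite{bm} approximate general polynomial problems of treewidth $\omega$ by linear programs whose size grows as $\eps^{-\omega-1}\log(1/\eps)$, and which satisfy the constraints only approximately.

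This paper addresses both extensions left open in~\cite{morales}. Theorem~\ref{thm:single} gives the single-period hull for $n$ units, with the cylinder as the case $n=1$ (Section~\ref{sec:hull}). Our main results, Theorems~\ref{thm:upper} and~\ref{thm:lower}, concern the whole horizon with all its constraints. They show that about $\eps^{-n/2}$ linear inequalities per period describe the hull to accuracy $\eps$ (Section~\ref{sec:upper}), and that second-order cone (SOC) constraints cannot improve this exponent (Section~\ref{sec:lower}). A three-period instance exhibits a gap that single-period hulls leave and the new formulation closes (Section~\ref{sec:case}).

\section{Set-Point Tracking Problem}\label{sec:problem}
Write $[k]:=\{1,\dots,k\}$. Unit $i\in[n]$ has discharging power $p^d_{it}$, charging power $p^c_{it}$, and state of charge $s_{it}$ in period $t\in[T]$. After shifting and scaling the states, their lower limits are zero and the periods have length one. The operational set $\mathcal P$ consists of the schedules $(\bm p^d,\bm p^c,\bm s)$ with
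\begin{subequations}\label{eq:P}
\begin{align}
&0\le p^d_{it}\le\overline P^d_i,\qquad 0\le p^c_{it}\le\overline P^c_i,\qquad 0\le s_{it}\le\overline S_i,\\
&s_{it}=s_{i,t-1}+\eta_{c,i}\,p^c_{it}-p^d_{it}/\eta_{d,i},\qquad p^d_{it}\,p^c_{it}=0,
\end{align}
\end{subequations}
for all $i$ and $t$. The upper limits are positive, the efficiencies lie in $(0,1]$, and $s_{i0}\in[0,\overline S_i]$ is given. We call these data, including $n$, the \emph{fleet}. The fleet is fixed throughout, and constants in $O(\cdot)$ may depend on it. We set
\[
p_{it}:=p^d_{it}-p^c_{it},\quad r_{it}:=p^d_{it}+p^c_{it},\quad q_t:=\sum_i p_{it},\quad C_i:=\eta_{c,i}\overline P^c_i,\quad D_i:=\overline P^d_i/\eta_{d,i}.
\]
Under complementarity, the throughput $r_{it}$ equals $|p_{it}|$. Tracking a signal $p^s_t$ amounts to minimizing $\sum_t z_t$ over the epigraph
\begin{equation}\label{eq:G}
\mathcal G:=\big\{(\bm z,\bm p^d,\bm p^c,\bm s):(\bm p^d,\bm p^c,\bm s)\in\mathcal P,\ z_t\ge(q_t-p^s_t)^2\ \ \forall t\big\}.
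\end{equation}
A convex set $\mathcal R$ is an \emph{$\eps$-hull} if
\begin{equation}\label{eq:epshull}
\conv(\mathcal G)\subseteq\mathcal R\subseteq\conv(\mathcal G)-\eps(\bm 1,\bm 0,\bm 0,\bm 0).
\end{equation}
Thus an $\eps$-hull is a valid relaxation, and its projection onto the schedules is exactly $\conv(\mathcal P)$. The affine bijection $z_t\mapsto z_t+2p^s_tq_t-(p^s_t)^2$ turns any signal into the zero signal and preserves~\eqref{eq:epshull}. We therefore take $p^s_t=0$ in all proofs.

A \emph{formulation of width $\kappa$ and size $R$} expresses a set as an affine image of
\begin{equation}\label{eq:lift}
\mathcal Q=\{\bm\xi:\mathcal A_k\bm\xi\in\mathcal C_k\ \ \forall k\in[R]\},
\end{equation}
where $\bm\xi$ ranges over a finite-dimensional affine space, the maps $\mathcal A_k$ are affine, and the sets $\mathcal C_k\subseteq\mathbb R^\kappa$ are convex. Linear formulations have width one, and their size is the number of inequalities. SOC formulations have width three, since a cone of dimension $k\ge3$ splits into $k-2$ cones of dimension three. Exponential and power cones also have width three.

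\section{The Convex Hull of the Epigraph}\label{sec:hull}
We begin with one period and no limits, and drop the index $t$. Let $r_{-i}:=\sum_{j\ne i}r_j$ and
\[
\mathcal E:=\big\{(z,\bm p^d,\bm p^c)\in\mathbb R\times\mathbb R^{2n}_{\ge0}:z\ge(q-p^s)^2,\ p^d_ip^c_i=0\ \ \forall i\big\},\qquad
\varrho:=\max\Big\{|q|,\ \max_i\,(r_i-r_{-i})\Big\}.
\]

\begin{theorem}\label{thm:single}
$\operatorname{cl}\conv(\mathcal E)=\mathcal K:=\big\{(z,\bm p^d,\bm p^c)\in\mathbb R\times\mathbb R^{2n}_{\ge0}:z\ge\varrho^2-2p^sq+(p^s)^2\big\}$.
\end{theorem}

\begin{proof}
As $\varrho$ is convex and nonnegative, $\mathcal K$ is closed and convex. On $\mathcal E$, the triangle inequality gives $\varrho=|q|$, so $\mathcal E\subseteq\mathcal K$.

For the converse we use recession directions, as in rank-one convexification~\cite{skk}. An \emph{exchange} is a direction that raises $p^d_i$ and $p^c_j$ equally, for some $i\ne j$. It spans a ray of $\mathcal E$, and so is a recession direction of the closed hull. Take a point of $\mathcal K$, with $\varrho=\varrho_0$. Subtract from it a nonnegative combination of exchanges that minimizes $r:=\sum_ir_i$, subject to nonnegative powers and $\varrho\le\varrho_0$.

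Suppose that the resulting point has $r>\varrho_0$. Then $r>|q|$, so some unit charges and some unit discharges. Moreover, at least two units are active, as otherwise $\varrho=r$. Let unit $k$ have the largest throughput. If it both charges and discharges, pair it with any other active unit $j$; otherwise, pair it with a unit $j$ that operates in the opposite direction. A small exchange between $k$ and $j$ can be subtracted without making a power negative. This leaves $q$, $r_k-r_{-k}$, and $r_j-r_{-j}$ unchanged, and every other unit has $r_i-r_{-i}\le-r_j<0$. Hence $\varrho\le\varrho_0$ is preserved, which contradicts minimality.

Thus $r\le\varrho_0$ and $z\ge r^2$. If $r=0$, the reduced point is in $\mathcal E$. Otherwise it is the convex combination, with weights $p^d_i/r$ and $p^c_i/r$, of the points of $\mathcal E$ at height $z$ in which a single unit discharges or charges at power $r$. Adding back the exchanges completes the proof.
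\end{proof}

For $n=1$, we have $\varrho=p^d+p^c$, and $\mathcal K$ is the epigraph of the cylinder of~\cite[Thm.~1]{morales}. In general, the hull adds to $z\ge(q-p^s)^2$ the $n$ SOC-representable cuts
\begin{equation}\label{eq:cuts}
z\ge\max\{r_i-r_{-i},0\}^2-2p^sq+(p^s)^2.
\end{equation}
A cut is effective only when one unit has more throughput than all the others together. The single-period hull is therefore weak for a fleet, and the limits must be brought in.

\subsection{Several Periods: Linear Formulation}\label{sec:upper}
Let $\vartheta:=1$ if all ratios $D_i/C_i$ are rational, as they are for rational data, and $\vartheta:=T$ otherwise.

\begin{theorem}\label{thm:upper}
For every horizon $T$, every signal, and every $\eps\in(0,1/2]$, there is an $\eps$-hull with a linear formulation of size
\[
O\big(T\,\vartheta^n\,\eps^{-n/2}\log^{n+3}(\vartheta/\eps)\big).
\]
\end{theorem}

\begin{proof}
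\emph{Step 1: a grid of states.} Let $K:=\lceil\sqrt{2/\eps}\,\sum_i\overline P^c_i\rceil$, $h_i:=C_i/K$, and
\[
\Gamma_i:=[0,\overline S_i]\cap\big(\{0,\overline S_i,s_{i0}\}+h_i\mathbb Z+\{-T,\dots,T\}D_i\big),\qquad\Gamma:=\Gamma_1\times\dots\times\Gamma_n.
\]
This refines the levels used for linear objectives in~\cite{bakhshi}; see~\cite[Remark~2]{moralespoly}. If $D_i/C_i$ is rational, the multiples of $D_i$ take $O(1)$ values modulo $C_i$, and hence modulo $h_i$. In all cases, $M:=\max_i|\Gamma_i|=O(\vartheta\eps^{-1/2})$.

We claim that every schedule in $\mathcal P$ is the mean of a random schedule in $\mathcal P$ whose states lie in $\Gamma$ and whose total net powers $\tilde q_t$ satisfy
\begin{equation}\label{eq:var}
\mathbb E\,\tilde q_t^2\le q_t^2+\eps/2.
\end{equation}
Fix the modes of the schedule and, for each $s_{it}$, an interval $[kh_i,(k+1)h_i]\cap[0,\overline S_i]$, $k\in\mathbb Z$, that contains it. The schedules with these modes and with states in these intervals form a polytope. In the state variables, it is described by the intervals and by $s_{it}-s_{i,t-1}\in[0,C_i]$ or $[-D_i,0]$. At a vertex, consider a maximal run of consecutive states of one unit linked by tight increment bounds. The run contains $s_{i0}$ or a state at an end of its interval, since otherwise it could be moved both up and down. Hence the states of every vertex lie in $\Gamma$.

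Write the given schedule as the mean of a random vertex. On the polytope, $p_{it}$ equals $s_{i,t-1}-s_{it}$ times a fixed factor, which is $1/\eta_{c,i}$ or $\eta_{d,i}\le1/\eta_{c,i}$. It thus ranges over an interval of length at most $2h_i/\eta_{c,i}=2\overline P^c_i/K$. The variance of $\tilde q_t$ is then at most $(\sum_i\overline P^c_i/K)^2\le\eps/2$, which proves~\eqref{eq:var}.

\step{Step 2: blocks of transitions}
For modes $u\in\{0,1\}^n$, call $(x,y)\in\Gamma^2$ \emph{admissible} if $y_i-x_i\in[0,C_i]$ when $u_i=1$ and $y_i-x_i\in[-D_i,0]$ when $u_i=0$. The powers of this transition are $(\bm p^d,\bm p^c)=L_u(y-x)$, and its total net power is $\ell_u(y)-\ell_u(x)$, with $L_u$ and $\ell_u$ linear. On $\Gamma$, the function $\ell_u$ varies by at most $H:=\sum_i\overline S_i/\eta_{c,i}$.

Consider one unit and one mode. The admissible successors of a state are consecutive points of $\Gamma_i$. As in a range tree, they split into $O(\log M)$ dyadic intervals of indices. Pair each dyadic interval that occurs with the set of states that use it. Each state then appears in $O(\log M)$ pairs, on either side. Taking Cartesian products over the units, we write the admissible transitions for each $u$ as a union of \emph{blocks} $A_b\times B_b$. Let $u(b)$ be the modes of block $b$. Summing over the blocks of all modes,
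\begin{equation}\label{eq:blocks}
\sum_b(|A_b|+|B_b|)=O(M^n\log^nM).
\end{equation}

\step{Step 3: the cost of a block}
Let $\mu\ge0$ and $\nu\ge0$ be vectors on $A_b$ and $B_b$ with the same total mass $\theta$. Let $W_b(\mu,\nu)$ be the least cost of a transport plan from $\mu$ to $\nu$ for the cost $(\ell_{u(b)}(y)-\ell_{u(b)}(x))^2$. Sort $A_b$ and $B_b$ by their values under $\ell_{u(b)}$, say $\alpha_1\le\alpha_2\le\cdots$ and $\beta_1\le\beta_2\le\cdots$. Define the gaps and tail sums
\[
a_j:=\alpha_{j+1}-\alpha_j,\quad a'_k:=\beta_{k+1}-\beta_k,\quad F_j:=\sum_{j'>j}\mu_{j'},\quad F'_k:=\sum_{k'>k}\nu_{k'}.
\]
Every plan $\pi$ satisfies the classical Hoeffding--Fr\'echet bound
\[
\sum_{j,k}\pi_{jk}(\alpha_j-\alpha_1)(\beta_k-\beta_1)=\sum_{j,k}a_ja'_k\sum_{j'>j,\,k'>k}\pi_{j'k'}\le\sum_{j,k}a_ja'_k\min\{F_j,F'_k\},
\]
with equality for the monotone plan. Therefore
\begin{equation}\label{eq:W}
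W_b(\mu,\nu)=(\text{a linear function of }\mu,\nu)-2\sum_{j,k}a_ja'_k\min\{F_j,F'_k\}.
\end{equation}
Let $J:=\max\{1,\lceil\log_2(8M^nH^2/\eps)\rceil\}$. Define $\widetilde W_b$ by rounding the gaps in the last sum down to multiples of $2^{-J}H$. Each family of gaps has at most $M^n$ members and sum at most $H$, so
\begin{equation}\label{eq:round}
W_b\le\widetilde W_b\le W_b+4M^nH^22^{-J}\theta\le W_b+\eps\theta/2.
\end{equation}

Expand the rounded gaps in binary. The sum in~\eqref{eq:W} becomes a nonnegative combination of $(J+1)^2$ unweighted sums over index sets $I\times I'$. With $\psi(v):=\sum_{j<k}\min\{v_j,v_k\}$, each of them is
\[
\sum_{j\in I,\,k\in I'}\min\{F_j,F'_k\}=\psi(F_I,F'_{I'})-\psi(F_I)-\psi(F'_{I'}),
\]
where $(F_I,F'_{I'})$ is the concatenated vector. The last two terms are linear in $(\mu,\nu)$, because tail sums are already sorted. For $v\in\mathbb R^k$, $\psi(v)$ is the minimum of $\sigma^\top v$ over the convex hull of the permutations $\sigma$ of $(0,\dots,k-1)$. Goemans~\cite{goemans} proves that this polytope has a linear formulation of size $O(k\log k)$. By linear programming duality, so does the hypograph of $\psi$. The epigraph of $\widetilde W_b$ thus has a linear formulation of size $O(J^2(|A_b|+|B_b|)\log M)$.

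\step{Step 4: the formulation}
For each $t$ and $b$, take variables $\mu^{tb},\nu^{tb}\in\mathbb R^\Gamma_{\ge0}$ supported on $A_b$ and $B_b$. Let $\delta_{\bm s_0}$ be the unit mass at the initial state, and let $\mathcal R$ be the projection of the system
\begin{subequations}\label{eq:LP}
\begin{align}
&\sum_b\mu^{1b}=\delta_{\bm s_0},\qquad\sum_b\mu^{t+1,b}=\sum_b\nu^{tb}\ \ (t<T),\qquad\sum_x\mu^{tb}_x=\sum_x\nu^{tb}_x,\label{eq:flow}\\
&(\bm p^d_t,\bm p^c_t)=\sum_b\sum_x(\nu^{tb}_x-\mu^{tb}_x)L_{u(b)}x,\qquad\bm s_t=\sum_b\sum_x\nu^{tb}_xx,\label{eq:means}\\
&z_t+\eps\ge\sum_b\widetilde W_b(\mu^{tb},\nu^{tb}).\label{eq:cost}
\end{align}
\end{subequations}
By~\eqref{eq:blocks} and Step~3, its size is $O(TJ^2M^n\log^{n+1}M)$, as required.

Given a point of $\mathcal G$, take the random schedule of Step~1 and assign each transition to a block that contains it. Let $\mu^{tb}_x$ and $\nu^{tb}_x$ be the probabilities that period $t$ uses block $b$ and starts, respectively ends, at $x$. Then~\eqref{eq:flow} and~\eqref{eq:means} hold. The masses of the blocks sum to one in each period, so~\eqref{eq:cost} follows from~\eqref{eq:var} and~\eqref{eq:round}. Hence $\conv(\mathcal G)\subseteq\mathcal R$.

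Conversely, given a solution of~\eqref{eq:LP}, choose an optimal plan for each $t$ and $b$. By~\eqref{eq:flow}, the sums of these plans over $b$ are the laws of consecutive pairs of states of a Markov chain started at $\bm s_0$. All its transitions are admissible, so it defines a random schedule in $\mathcal P$. Its mean is given by~\eqref{eq:means}, and $\mathbb E\,\tilde q_t^2=\sum_bW_b(\mu^{tb},\nu^{tb})\le z_t+\eps$. Hence $(\bm z+\eps\bm1,\bm p^d,\bm p^c,\bm s)\in\conv(\mathcal G)$.
\end{proof}

In physical terms, single-period hulls require consecutive periods to agree only on the mean state of charge, whereas~\eqref{eq:flow} makes them agree on its distribution. The rounding to the grid is unbiased, so its cost is quadratic in the mesh. Steps~2 and~3 then replace up to $M^{2n}$ transitions by about $M^n$ inequalities.

If the objective is $\sum_tz_t$ plus any linear cost of the schedule, the bound given by~\eqref{eq:LP} is within $T\eps$ of the optimum. A cheapest path of the Markov chain is a feasible schedule whose cost is within $T\eps$ of that bound. Adding~\eqref{eq:cuts}, or any other valid cut, preserves~\eqref{eq:epshull}.

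\subsection{Second-Order Cones: Matching Lower Bound}\label{sec:lower}
Cones describe the single-period hull exactly, so one may hope that they also shorten~\eqref{eq:LP}. They cannot improve its exponent.

\begin{theorem}\label{thm:lower}
Suppose that $n=1$, or that $C_i+D_i<\overline S_i$ for some unit $i$. For every $\gamma>0$ and every width $\kappa$, there is $\eps_0>0$ with the following property. If $0<\eps\le\eps_0$ and $T\ge\eps^{-\gamma}$, then, for every signal, every formulation of width $\kappa$ of an $\eps$-hull has size at least $\eps^{-n/2+\gamma}$.
\end{theorem}

The proof follows the factorization method~\cite{yannakakis,gpt} with a shifted unique-disjointness matrix~\cite{bfps}; Fawzi and Parrilo~\cite{fp} applied unique disjointness to SOC formulations. Lower bounds in terms of the number of items are known for knapsack polytopes~\cite{pvv,at,bounded}. Here we need the exact exponent in the magnitude of the coefficients. Step~1 keeps them small by checking many copies of a number through their average, an idea used for subset sum by Abboud \emph{et al.}~\cite{abhs}.

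\begin{proof}
If $n\ge2$, number the units so that $C_1+D_1<\overline S_1$. Fix an integer $\ell\ge2$, put $m:=n\ell$ and $\delta:=1/(4m)$, and let $N$ be a large integer. Constants may now depend on $\ell$ and $\kappa$, but not on $N$. For $y\in[N]^m$ and $X=(X_1,\dots,X_m)$ with $X_j\subseteq[N]$, let
\[
\chi(y,X):=|\{j:y_j\in X_j\}|,\qquad f(y,X):=(\chi(y,X)-1)^2.
\]
Steps~1--3 construct, for every $T\ge T_0$ with $T_0=O(N^2)$, points $\bm x_y\in\mathcal G$ and affine functions $F_X$ such that
\begin{equation}\label{eq:goal}
F_X(\bm x_y)=f(y,X)+\delta,\qquad F_X\ge0\ \text{ on every $\eps$-hull with }\eps\le N^{-2\ell-34}.
\end{equation}
Step~4 derives the bound from~\eqref{eq:goal}.

\step{Step 1: a binary system with $n$ equations}
A \emph{group} is a set $g\subseteq[m]$ with one or two elements. Give the groups distinct numbers $\iota(g)\in\{0,\dots,G-1\}$, where $G$ is the number of groups. An \emph{item} is a pair $(g,v)$ with $v\in[N]^g$. There are $L=O(N^2)$ items, each with a binary variable $b_{gv}$. Split $[m]$ into intervals $I_1,\dots,I_n$ of length $\ell$, and let $\mathcal J_i$ be the set of groups that meet $I_i$. Put $\sigma_g:=1$ if $|g|=2$ and $\sigma_g:=1-m$ if $|g|=1$. For $g\in\mathcal J_i$, put $o_{ig}:=-(mN)^\ell$ if $g$ meets some $I_{i'}$ with $i'>i$, and $o_{ig}:=0$ otherwise. Equation $i$ is
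\begin{equation}\label{eq:system}
\sum_{g\in\mathcal J_i}\sum_v\Big(2^{\iota(g)}+2^Go_{ig}+2^G\sigma_g\sum_{j\in g\cap I_i}v_j(mN)^{j\bmod\ell}\Big)b_{gv}=\sum_{g\in\mathcal J_i}\big(2^{\iota(g)}+2^Go_{ig}\big).
\end{equation}
Write this system as $Ab=\beta$. The largest absolute entry of $A$ is $W=O(N^\ell)$. The offsets $o_{ig}$ ensure that each column has at most one positive and at most one negative entry. Let $b^y$ select from each group the restriction of $y$ to that group. It solves the system, because $\sum_{g\ni j}\sigma_g=0$ for every $j$. With $k_g:=\sum_vb_{gv}$, define
\begin{gather*}
U(b):=\sum_i\sum_{g\in\mathcal J_i}(k_g-1),\qquad V(b):=\sum_{g,v}\sigma_g\|v\|_2^2\,b_{gv},\\
H_X(b):=1-\sum_j\sum_{v\in X_j}b_{\{j\}v}+2\sum_{j<k}\ \sum_{v\in X_j\times X_k}b_{\{j,k\}v}.
\end{gather*}
Then $U(b^y)=V(b^y)=0$ and $H_X(b^y)=1-\chi+2\binom\chi2=f(y,X)$.

Let $b$ be any binary solution. Reducing~\eqref{eq:system} modulo $2^G$ shows that $\sum_{g\in\mathcal J_i}k_g2^{\iota(g)}$ has at least $|\mathcal J_i|$ ones in its binary expansion. A sum of $k$ powers of two has at most $k$ ones, with equality only if the powers are distinct. Hence either $U(b)\ge1$, or $b$ selects exactly one item $v^g$ from each group. In the latter case $U(b)=0$ and $H_X(b)\ge1-m$, and with $y_j:=v^{\{j\}}$, equation $i$ becomes
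\[
\sum_{j\in I_i}(mN)^{j\bmod\ell}\sum_{k\ne j}\big(v_j^{\{j,k\}}-y_j\big)=0.
\]
The inner sums are integers of absolute value less than $mN$, so they all vanish. It follows that $V(b)=\sum_j\sum_{k\ne j}(v_j^{\{j,k\}}-y_j)^2$, which is at least one unless $b=b^y$.

Let $M_1=O(N^4)$ bound $|H_X+mV|$ on $\{0,1\}^L$, and put $Q_X:=H_X+mV+M_1U$. We have shown that $Q_X\ge0$ on all binary solutions and that $Q_X(b^y)=f(y,X)$. The absolute values of the coefficients of $Q_X$, including the constant, sum to $O(N^6)$.

\step{Step 2: single-period penalties}
A \emph{penalty} is an affine function $\phi$ of the variables of one period, with coefficient one on $z$, together with one or two \emph{outcomes}, which are vectors $(p_1,\dots,p_n)$ within the power limits. We require that $\phi\ge0$ on $\mathcal G$, and that $\phi=0$ at each outcome, taken with complementary powers and $z=q^2$. We also require that, on $\mathcal G$, the inequality $\phi\le\tau\le1$ places the net powers within $O(\sqrt\tau)$ of an outcome. We need three types, and the constants will be uniform in their parameters. Let
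\[
\zeta_i:=z+\Big(1+2\sum_j(\overline P^d_j+\overline P^c_j)\Big)r_{-i}.
\]
Since $q^2\ge p_i^2-2|p_i|r_{-i}$, we have $\zeta_i\ge p_i^2+r_{-i}$ on $\mathcal G$. Units not mentioned in an outcome are idle.

(a) For $a\in[-\overline P^c_i,\overline P^d_i]$, the function $\phi:=\zeta_i-2ap_i+a^2\ge(p_i-a)^2+r_{-i}$ is a penalty with the single outcome $p_i=a$.

(b) For $0<a\le\max\{\overline P^d_1,\overline P^c_1\}$, let $a^d:=\min\{a,\overline P^d_1\}$, $a^c:=\min\{a,\overline P^c_1\}$, and
\[
\phi:=\zeta_1+a^2-(a^d+a^2/a^d)p^d_1-(a^c+a^2/a^c)p^c_1.
\]
If $p^c_1=0$, then $\phi-r_{-1}\ge(a^d-p^d_1)(a^2/a^d-p^d_1)\ge(a^d-p^d_1)^2$, because either $a^d=a$ or $p^d_1\le a^d\le a^2/a^d$. The case $p^d_1=0$ is symmetric. So $\phi$ is a penalty with outcomes $p_1=a^d$ and $p_1=-a^c$. For $n=1$, these are the ends of a ruling of the hull in~\cite{morales}.

(c) Let $i\ne1$, $P:=(\overline P^d_1+\overline P^c_1)/2$, and $P_0:=(\overline P^d_1-\overline P^c_1)/2$. Take $0\le\alpha\le\min\{P/2,\overline P^d_i,\overline P^c_i\}$ and $a:=P-\alpha$. With $\omega:=1-p^d_1/\overline P^d_1-p^c_1/\overline P^c_1$, put
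\[
\phi:=z-2P_0q+P_0^2+a^2-2a(P-2P\omega-r_{-1})+\omega+\sum_{j\ne1,i}r_j.
\]
Write $\bar q:=q-P_0$ and $\bar p:=p_1-P_0$. On $\mathcal G$, we have $\omega\ge0$, and $\bar p$ equals $P-\overline P^d_1\omega$ or $-P+\overline P^c_1\omega$. In particular $|\bar p|\ge P-2P\omega$, so
\[
\phi\ge(|\bar q|-a)^2+2a\big(|\bar q|+r_{-1}-|\bar p|\big)+\omega+\sum_{j\ne1,i}r_j.
\]
All four terms are nonnegative, and $a\ge P/2$. If $\phi\le\tau$, the following statements therefore hold up to $O(\sqrt\tau)$. The units other than $1$ and $i$ are idle, $\bar p=\pm P$, $|\bar q|=a$, and $r_i=\alpha$. With the same choice of sign, $P\pm p_i=\pm\bar q\le a$, so $p_i=\mp\alpha$. Thus $\phi$ is a penalty with outcomes $(p_1,p_i)=(\overline P^d_1,-\alpha)$ and $(-\overline P^c_1,\alpha)$; it vanishes at both by substitution.

Penalties of type~(a) impose any prescribed bounded change of the state vector in $O(1)$ periods, with each state moving monotonically. We call such a sequence a \emph{shift}.

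Fix a value $a_0$ of the parameter in~(b), and put $C:=\eta_{c,1}a_0^c$, $D:=a_0^d/\eta_{d,1}$, and $J:=C+D$. If $n\ge2$, take the largest value, so that $C=C_1$ and $D=D_1$. If $n=1$, take $a_0$ sufficiently small. In both cases, $J<\overline S_1$. Let $\bm e_i$ denote the unit vectors. For each $i\in[n]$ and each $w\ge0$ below a positive constant, there is a penalty, the \emph{switch} $(i,w)$, whose outcomes, labeled $0$ and $1$, change the state by
\begin{equation}\label{eq:switch}
\bm d\quad\text{and}\quad\bm d+J\bm e_1-w\bm e_i,\qquad\text{where }\|\bm d+D\bm e_1\|_\infty\le w.
\end{equation}
For $i=1$, use~(b), lowering $a$ from $a_0$ until $\eta_{c,1}a^c+a^d/\eta_{d,1}=J-w$. For $i\ne1$, use~(c) with $\alpha(\eta_{c,i}+1/\eta_{d,i})=w$. The \emph{reading} of a switch is $p^c_1$ divided by its value in outcome~$1$. It is a linear function with an $O(1)$ coefficient, and it equals the label at each outcome.

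\step{Step 3: encoding the system in a schedule}
Let $\rho:=\frac12\min\{D,\overline S_1-J,\overline S_2,\dots,\overline S_n\}$ and $\bm B:=(D+\rho,\overline S_2/2,\dots,\overline S_n/2)$. Let $\lambda:=c_0/(LW)$ for a small constant $c_0>0$. Number the items $e=1,\dots,L$. By the sign pattern of $A$, column $e$ of $\lambda A$ can be written as $w'\bm e_{i'}-w\bm e_i$ with $0\le w,w'\le\lambda W$. Assign penalties to consecutive periods in three stages:
\begin{enumerate}
\item Shift by $\bm B-\bm s_0$.
\item For each item $e$ in turn, apply the switches $(i,w)$ and $(i',w')$, whose labels we call $b_e$ and $b'_e$. Then apply the fixed shift that cancels their joint effect when $(b_e,b'_e)=(0,1)$.
\item Shift by $-\bm B-\lambda\beta$.
\end{enumerate}
As $\|\lambda\beta\|_\infty=\|\lambda Ab^y\|_\infty\le c_0$, all shifts are bounded, and the stages take $T_0=O(N^2)$ periods. The affine function $\Phi:=\sum_{t\le T_0}\phi_t+\sum_is_{iT_0}$ is nonnegative on $\mathcal G$, term by term.

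Each choice of labels $(b,b')$ defines an \emph{ideal trajectory}, which follows the outcomes exactly but may violate the state limits. By~\eqref{eq:switch}, item $e$ changes its state by
\[
J(b_e+b'_e-1)\bm e_1-b_ew\bm e_i+(1-b'_e)w'\bm e_{i'}.
\]
If $b'=\bm1-b$, the final state is therefore $\lambda(Ab-\beta)$. In general, let $\Sigma_e:=\sum_{k\le e}(b_k+b'_k-1)$. Up to errors of $O(\lambda LW)=O(c_0)$, each unit $i\ge2$ stays at $B_i$ during stage~2, and the states of unit~$1$ after the first switch, the second switch, and the shift of item $e$ are
\begin{equation}\label{eq:levels}
\rho+Jb_e+J\Sigma_{e-1},\qquad\rho+C+J\Sigma_e,\qquad\rho+D+J\Sigma_e.
\end{equation}
Choose $c_0$ so that the switches exist and these errors are at most $\rho/2$.

For the labels $(b^y,\bm1-b^y)$, all $\Sigma_e$ vanish, the levels~\eqref{eq:levels} lie in $[\rho,\overline S_1-\rho]$, and the final state is zero. Since shifts are monotone, this ideal trajectory is feasible. Leaving the fleet idle after $T_0$ and setting $z_t=q_t^2$ gives a point $\bm x_y\in\mathcal G$ with $\Phi(\bm x_y)=0$.

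Let $M_2=O(N^6)$ bound $|Q_X|$ on $\{0,1\}^L$, and put $Q'_X(b,b'):=Q_X(b)+M_2\sum_e\Sigma_e$. The absolute values of its coefficients sum to $O(N^{10})$. Replace each label in $Q'_X$ by the reading of its switch, to obtain an affine function $\widehat Q_X$ of the schedule. Define
\[
\tau:=N^{-2\ell-20},\qquad F_X:=\widehat Q_X+N^{11}\Phi/\tau+\delta.
\]
Then $F_X(\bm x_y)=f(y,X)+\delta$. We claim that $F_X\ge\delta/2$ on $\mathcal G$ for large $N$. If $\Phi>\tau$, this holds because $|\widehat Q_X|=O(N^{10})$ on $\mathcal G$.

If $\Phi\le\tau$, each period $t\le T_0$ is within $O(\sqrt\tau)$ of an outcome, which defines labels $(b,b')$. The states are then within $O(N^2\sqrt\tau)=o(\lambda)$ of the ideal trajectory, since $1/\lambda=O(N^{\ell+2})$. If some $\Sigma_e\le-1$, the middle level in~\eqref{eq:levels} gives an actual state of at most $\rho-D+\rho/2+o(1)<0$, which is impossible. So all $\Sigma_e\ge0$. If one of them is positive, then $Q'_X(b,b')\ge0$ by the choice of $M_2$. If all vanish, then $b'=\bm1-b$. The actual states at time $T_0$ lie in $[0,\tau]$, so $\lambda(Ab-\beta)=o(\lambda)$, and $Ab=\beta$ by integrality. Again $Q'_X(b,b')\ge0$, now by Step~1. In both cases $\widehat Q_X\ge-O(N^{10}\sqrt\tau)\ge-\delta/2$, which proves the claim.

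The coefficients of the variables $z_t$ in $F_X$ sum to $T_0N^{11}/\tau=O(N^{2\ell+33})$. Lowering every $z_t$ by $\eps\le N^{-2\ell-34}$ thus lowers $F_X$ by at most $\delta/2$ for large $N$. This proves~\eqref{eq:goal}.

\step{Step 4: counting constraints}
Let such an $\eps$-hull be the image of~\eqref{eq:lift} under an affine map $\pi$. Replace each $\mathcal C_k$ by $\mathcal A_k\mathcal Q$. This does not change $\mathcal Q$, and a relative interior point of $\mathcal Q$ now maps into the relative interior of every $\mathcal C_k$~\cite[Thm.~6.6]{rock}. Under this condition, convex duality holds with attainment~\cite[Cor.~16.3.1]{rock}: the affine function $F_X\circ\pi$, being nonnegative on $\mathcal Q$, equals $\sum_kf_{kX}\circ\mathcal A_k$ for affine functions $f_{kX}$ that are nonnegative on $\mathcal C_k$. Choose preimages $\bm\xi_y\in\mathcal Q$ of the points $\bm x_y$. Then
\begin{equation}\label{eq:factor}
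f(y,X)+\delta=\sum_{k=1}^Rg_k(y,X),\qquad g_k(y,X):=f_{kX}(\mathcal A_k\bm\xi_y)\in[0,m^2].
\end{equation}

Identify $y$ with the $m$-element set $\{(j,y_j):j\in[m]\}$, and let $X$ be a uniformly random subset of $[m]\times[N]$. Define the weight $\psi(y,X)$ to be $1$ if $\chi(y,X)=0$, $-2$ if $\chi(y,X)=1$, and $0$ otherwise. Then
\begin{equation}\label{eq:total}
\mathbb E\sum_y\psi(y,X)\big(f(y,X)+\delta\big)=N^m2^{-m}(1+\delta-2m\delta)\ge2^{-m-1}N^m.
\end{equation}
We show that each term of~\eqref{eq:factor} contributes at most $O(\log^mN)$ to this sum.

Fix $k$. The sets $\{y:g_k(y,X)>\theta\}$, over all $X$ and $\theta$, are cut by halfspaces from the $N^m$ points $\mathcal A_k\bm\xi_y\in\mathbb R^\kappa$, which do not depend on $X$. Halfspaces have VC dimension $\kappa+1$, so, by the Sauer--Shelah lemma, these sets form a family $\mathcal Y$ with $|\mathcal Y|\le(N^m+1)^{\kappa+1}$.

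The sunflower lemma~\cite{er} states that any family of more than $m!\,h^m$ sets of size $m$ contains a \emph{sunflower} of $h$ sets, that is, $h$ sets whose pairwise intersections all equal one \emph{core}. For an integer $h\ge2$, partition each $Y\in\mathcal Y$, independently of $X$, into such sunflowers and a remainder of at most $m!\,h^m$ sets.

Consider one sunflower, whose members have $j\in[m]$ elements outside the core. If $X$ meets the core, none of their weights is positive. Conditional on $X$ missing the core, the $h$ weights are independent, lie in $[-2,1]$, and have mean $2^{-j}(1-2j)\le-2^{-m}$. By Hoeffding's inequality, their sum is positive with probability at most $\exp(-2h4^{-m}/9)$. There are at most $N^m|\mathcal Y|$ sunflowers. For a suitable $h=O(\log N)$, the probability that any of them has positive total weight is thus at most $N^{-m}$. Hence
\[
\mathbb E\max_{Y\in\mathcal Y}\sum_{y\in Y}\psi(y,X)\le m!\,h^m+1.
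\]
Writing $g_k=\int_0^{m^2}\bm1[g_k>\theta]\,d\theta$, we obtain $\mathbb E\sum_y\psi\,g_k\le m^2(m!\,h^m+1)$. With~\eqref{eq:factor} and~\eqref{eq:total}, this gives $R=\Omega(N^m/\log^mN)$.

Finally, choose $\ell$ so large that $1/(\ell+17)<\gamma$ and $n\ell/(2\ell+34)>n/2-\gamma$, and take $N:=\lfloor\eps^{-1/(2\ell+34)}\rfloor$. For small $\eps$, we get $T_0\le\eps^{-\gamma}\le T$ and $R\ge\eps^{-n/2+\gamma}$.
\end{proof}

In the construction, each state of charge acts as a register with about $\eps^{-1/2}$ distinguishable levels, and unit~$1$ carries bits between the registers. Since $\gamma$ is arbitrary, no bound of the form $O(T^k\eps^{-c})$ with $c<n/2$ is possible, whatever the value of $k$. Some growth of $T$ with $1/\eps$ is needed in the theorem: for fixed $T$, the disjunction over the $2^{nT}$ mode patterns gives an exact SOC formulation of constant size~\cite{ceria}.

\paragraph*{Is there a compact exact hull?} Not of bounded width, for any fleet. The hull of unit~$1$ is recovered from that of the fleet by setting the other powers to zero, and it is an $\eps$-hull for every $\eps$. Theorem~\ref{thm:lower} with $n=1$ and $\eps=T^{-1/\gamma}$ shows that its size is at least $T^{1/(2\gamma)-1}$ for large $T$. This exceeds any given polynomial when $\gamma$ is small. In contrast, the hull of the schedules of one unit has polynomial size~\cite{bakhshi,moralespoly}, as does the quadratic hull of~\cite{lee}. The lower bound concerns the hull, which must serve for all linear costs added to the tracking error. It makes no claim about the complexity of minimizing the tracking error alone.

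\section{Case Study}\label{sec:case}
The following instance can be solved by hand. Take one unit with $\overline P^d=\overline P^c=\overline S=3$, $\eta_c=2/3$, $\eta_d=1$, and $s_0=0$. Let $T=3$ and $p^s_t=-15$. In either mode,
\begin{equation}\label{eq:identity}
(q_t+15)^2=216-36(s_t-s_{t-1})+(3-r_t)^2.
\end{equation}
With $e:=3-s_3\ge0$, a feasible schedule therefore costs $540+36e+\sum_t(3-r_t)^2$. Period~1 cannot discharge. If period~3 discharges, then $r_3\le e$. If period~2 discharges, then $s_3\le4-r_2$, so $r_2\le1+e$. In both cases, the cost is at least $540+36e+\max\{2-e,0\}^2\ge544$. If no period discharges, then $\sum_tr_t\le4.5$ and the cost is at least $546.75$. The optimum is thus $544$, attained by $\bm q=(-3,1,-3)$ with states $(2,1,3)$.

Now convexify each period separately in the variables $(z_t,p^d_t,p^c_t,s_{t-1},s_t)$, with all their limits. This relaxation is at least as tight as those of~\cite{pozo,morales}. Keep periods~1 and~3 of the optimal schedule. In period~2, mix a full charge from $1/2$ to $5/2$, with weight $2/5$, and a full discharge from $3$ to $0$, with weight $3/5$. The mean state still goes from $2$ to $1$, but now $p^c_2=1.2$, $p^d_2=1.8$, and $z_2=252$. The total cost is $540$, which is optimal for the relaxation by~\eqref{eq:identity}. Period~2 starts from states that period~1 never produces, and this is what~\eqref{eq:flow} forbids. Formulation~\eqref{eq:LP} gives a bound of at least $544-3\eps$.

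\section{Conclusions}\label{sec:conclusions}
For several units in one period, the parabolic cylinder extends to $n$ explicit cuts. Over a full horizon with power and state-of-charge limits, the hull has no compact exact SOC formulation, but for rational data about $\eps^{-n/2}$ linear inequalities per period describe it to accuracy $\eps$. This exponent is optimal among formulations of bounded width, for every single unit and every fleet with a unit satisfying $C_i+D_i<\overline S_i$. The optimal exponent for other fleets, the power of semidefinite constraints of growing order, and the numerical performance of the formulation are not determined here.

\end{document}
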